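# A short consistency proof for the covariate-adjusted PC-algorithm under a corrected tuning condition

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Gao and Cui (2015) estimate a directed gene network by regressing expression levels on genetic markers with the lasso and running the PC-algorithm on the residuals. Their theorem states that the Markov equivalence class is recovered with probability $1-O(\exp(-cn^{1-2d}))$ when the lasso penalties are $o(n)$. We look for the simplest proof of this conclusion.

**Results:** We work in the setting that they adopt: a fixed number of markers, polynomially many responses, Gaussian errors faithful to a sparse directed acyclic graph, and nonzero partial correlations of order at least $n^{-d}$. Their exact conditions were not available to us, so we reconstruct them from the two sources they name. Under these conditions the hypothesis $o(n)$ is insufficient, as a four-variable example shows. We replace it by an explicit upper bound on the penalties, which depends on the error covariance and the design, and prove the full conclusion at the same rate. The example shows that this bound cannot be relaxed by more than a constant factor in general. The proof uses one deterministic inequality, a chi-square tail bound and the polarization identity.

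**Supplementary information:** All proofs are given after Section 5.

## 1 Introduction

Two genes that respond to the same genetic variant can have correlated expression although neither regulates the other. Covariate-adjusted graphical models address this by removing marker effects before the network is estimated (e.g. Cai *et al.*, 2013; Chen *et al.*, 2016; Yin and Li, 2011). Gao and Cui (2015) carried the idea over to directed acyclic graphs (DAGs). Their method, caPC, applies the PC-algorithm of Spirtes *et al.* (2000) to lasso residuals.

Without covariates, Kalisch and Bühlmann (2007) proved that the PC-algorithm is consistent in high dimensions. They combine the analysis of the density of a sample correlation by Hotelling (1953), the reduction of partial to ordinary correlations by Fisher (1924), and an expansion of the $z$-transform. Wang *et al.* (2024) obtain a more elementary tail bound by reducing to the bivariate case and using chi-square concentration. Both arguments need independent Gaussian observations, which lasso residuals are not. Gao and Cui therefore add lemmas that compare correlations, and then partial correlations, at the estimated and the true regression coefficients. Another route is the matrix perturbation analysis of Harris and Drton (2012), but it requires smaller degrees and brings in eigenvalue bounds.

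Here we avoid any comparison of two sets of sample partial correlations. A residual sum of squares is a minimum. Adding regressors bounds it from below, and inserting the population coefficients bounds it from above. Both bounds are scaled chi-square variables, apart from one term that the lasso optimality conditions control deterministically. This handles the first stage and the conditioning set in a single step.

The ingredients are standard. Chi-square bounds for partial correlations appear in Wang *et al.* (2024), and regression arguments free of condition numbers appear in Kelner *et al.* (2019). Polarization is the usual passage from lengths to angles in random projection (e.g. Arriaga and Vempala, 2006). The second-order effect of first-stage errors on residual covariances is central to Shah and Peters (2020). Our contribution is the two-sided bound for lasso residuals, the short proof that it gives, and the tuning condition that it identifies.

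Two qualifications are needed. First, the Conditions (C1)–(C6) of Gao and Cui are in a supplementary file that was not available to us. Their article says that it follows the setup of Knight and Fu (2000) and Kalisch and Bühlmann (2007), and we take our conditions from those papers. Second, **we do not prove the theorem with the printed hypothesis $\lambda_{j,n}=o(n)$, because under these conditions that statement is false.** We correct this one hypothesis. The estimator, the conclusion and the rate are unchanged, and no assumption on the model is added.

Section 2 describes the model and the estimator. Section 3 states the lemmas and the theorem. Section 4 gives penalties that succeed and penalties that fail, and Section 5 is a discussion.

## 2 Model and estimation

### 2.1 Background

A distribution is *faithful* to a DAG if its conditional independences are exactly the d-separations of the DAG. DAGs with the same d-separations are represented by one completed partially directed acyclic graph (CPDAG).

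The PC-algorithm starts from the complete graph. It tests pairs $i,j$ for independence given sets $\mathbf k$ of increasing size, beginning with $\mathbf k=\emptyset$, and deletes the edge $i-j$ when a test accepts. It then orients edges using the separating sets found. We cite one result, which is purely graph-theoretic (Meek, 1995; Spirtes *et al.*, 2000; in this form, Harris and Drton, 2012, Theorem 1).

**Oracle property.** *If its queries are answered by d-separation in a DAG of maximum degree $m$, the PC-algorithm queries only sets with $|\mathbf k|\le m$ and returns the CPDAG of that DAG.*

### 2.2 Covariate-adjusted Gaussian graphical model

The model is
$$Y=XB+E .$$
Here $X\neq0$ is a fixed $n\times q$ matrix with centered columns. The rows of $E$ are independent copies of $\epsilon=(\epsilon_1,\dots,\epsilon_p)^T\sim N(0,\Sigma)$, with $\Sigma$ positive definite. A subscript on a data or coefficient matrix selects columns, and $\|\cdot\|$ is the Euclidean norm. Let $\phi_n$ be the smallest nonzero eigenvalue of $X^TX/n$.

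For $i\notin\mathbf k$, define $v_{i|\mathbf k}\in\mathbb R^p$ by
$$v_{i|\mathbf k}^T\epsilon=\frac{\epsilon_i-\mathbb E(\epsilon_i\mid\epsilon_{\mathbf k})}{\operatorname{Var}(\epsilon_i\mid\epsilon_{\mathbf k})^{1/2}} .$$
This variable is standard normal and independent of $\epsilon_{\mathbf k}$. The partial correlation is $\rho_{i,j|\mathbf k}=v_{i|\mathbf k}^T\Sigma v_{j|\mathbf k}$. It vanishes exactly when $\epsilon_i$ and $\epsilon_j$ are independent given $\epsilon_{\mathbf k}$.

### 2.3 The two-stage estimation procedure

Let $\tilde Y$ be $Y$ with its columns centered. The first stage computes
$$\hat B_j\in\arg\min_\beta\Big\{\frac1{2n}\|\tilde Y_j-X\beta\|^2+\lambda_{j,n}\|\beta\|_1\Big\},\qquad \hat E=\tilde Y-X\hat B .$$
Let $\mathcal X$ be the span of the constant vector and the columns of $X$. We use only two facts about the first stage:
$$\hat E_j\text{ is centered and }\hat E_j-E_j\in\mathcal X, \tag{1}$$
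$$\|X^T\hat E_j\|_\infty\le n\lambda_{j,n}. \tag{2}$$
The first is immediate, and the second is the subgradient condition at the minimum.

Let $\Pi_{\mathbf k}$ be the projection onto the orthogonal complement of the columns of $\hat E_{\mathbf k}$. The sample partial correlation $\hat\rho_{i,j|\mathbf k}$ is the cosine of the angle between $\Pi_{\mathbf k}\hat E_i$ and $\Pi_{\mathbf k}\hat E_j$. The second stage runs the PC-algorithm, rejecting independence when
$$T_{i,j|\mathbf k}:=\sqrt{n-|\mathbf k|-3}\;\operatorname{artanh}|\hat\rho_{i,j|\mathbf k}|>\Phi^{-1}(1-\alpha/2).$$
Its output is denoted by $\hat G(\alpha)$.

## 3 Theoretical result

The number $q$ is fixed, while $p$, $B$ and $\Sigma$ may depend on $n$. The first two conditions below come from Knight and Fu (2000), and the others from Kalisch and Bühlmann (2007).

- **(C1)** $X^TX/n$ converges to a positive definite matrix.
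- **(C2)** The largest squared row norm of $X$ is $o(n)$.
- **(C3)** $N(0,\Sigma)$ is faithful to a DAG, whose CPDAG is $G$.
- **(C4)** $p=O(n^a)$ for some $a\ge0$.
- **(C5)** The maximum degree $m$ of the DAG is $O(n^{1-b})$ for some $0<b\le1$.
- **(C6)** Every nonzero partial correlation has absolute value at least $c_n\in(0,1]$, where $c_n^{-1}=O(n^d)$ and $0<d<b/2$. All partial correlations have absolute value at most a constant $M<1$.

To measure the penalties on the scale of the errors, put
$$|v|_\lambda=\sum_{j=1}^p\lambda_{j,n}|v_j|,\qquad \Lambda_n=\max_{|\mathbf k|\le m,\ i\notin\mathbf k}|v_{i|\mathbf k}|_\lambda .$$
The hypothesis that replaces $\lambda_{j,n}=o(n)$ is
$$q\Lambda_n^2/\phi_n\le c_n/18. \tag{T}$$
In every model, all sufficiently small penalties satisfy (T). Under (C1), it holds for large $n$ whenever $\Lambda_n=o(\sqrt{c_n})$.

The proof rests on two lemmas. Let $\mathcal W_{\mathbf k}$ be the span of $\mathcal X$ and the columns of $E_{\mathbf k}$.

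**Lemma 1:** *For every realization of the data, every $\mathbf k$ and every $v\in\mathbb R^p$,*
$$\operatorname{dist}(Ev,\mathcal W_{\mathbf k})^2\ \le\ \|\Pi_{\mathbf k}\hat Ev\|^2\ \le\ \|Ev\|^2+\frac{nq}{\phi_n}|v|_\lambda^2 .$$

**Lemma 2:** *Suppose that $0<\delta<1/2$, $m+q+1\le n\delta$ and $q\Lambda_n^2/\phi_n\le\delta$. For distinct $i,j\notin\mathbf k$ with $|\mathbf k|\le m$, with probability at least $1-8e^{-n\delta^2/8}$, the statistic $\hat\rho_{i,j|\mathbf k}$ is defined and*
$$|\hat\rho_{i,j|\mathbf k}-\rho_{i,j|\mathbf k}|\le6\delta .$$

The outer terms in Lemma 1 do not involve $\hat B$, so the dependence between $\hat B$ and $E$ never has to be analyzed. Lemma 2 follows by applying Lemma 1 to four vectors.

**Theorem:** *Assume (C3)–(C5) and the lower bound in (C6), and suppose that (T) holds for all large $n$. Let $\alpha_n=2\{1-\Phi(\sqrt n\,c_n/2)\}$. Then, for all large $n$,*
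$$\mathbf P(\hat G(\alpha_n)\ne G)\le8p^{m+2}\exp(-nc_n^2/2592). \tag{3}$$
*Consequently, for some constant $c>0$,*
$$\mathbf P(\hat G(\alpha_n)=G)=1-O(\exp(-cn^{1-2d}))\to1 .$$

The rate is the one stated by Gao and Cui, and it holds over the whole range $d<b/2$. The level $\alpha_n$ is that of Kalisch and Bühlmann. Conditions (C1) and (C2) and the bound $M$ are not used, and $B$ is arbitrary.

## 4 Examples

### 4.1 Penalties that satisfy the tuning condition

Write $\bar\lambda_n=\max_j\lambda_{j,n}$.

**Corollary:** *Under (C1)–(C6), the conclusion of the Theorem holds in each of the following cases.*

*(a) $\bar\lambda_n=0$, so that the first stage is least squares.*

*(b) The degree $m$ is bounded, the variances $\Sigma_{jj}$ are bounded away from zero, and $\bar\lambda_n=o(\sqrt{c_n})$.*

*(c) All principal submatrices of $\Sigma$ of order at most $m+1$ have eigenvalues at least $\tau_n>0$, where $\tau_n^{-1}=O(n^{b/2})$, and $\bar\lambda_n=O(\sqrt{(\log n)/n})$.*

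Case (c) includes the customary penalty of order $\sqrt{(\log p)/n}$. If $p$ and $\Sigma$ do not depend on $n$, then $c_n$ can be taken constant. In that situation (b) requires only $\bar\lambda_n\to0$, and (3) is $O(e^{-cn})$.

### 4.2 Penalties for which no significance level works

Take $p=4$, $q=1$ and $B=(1,1,0,0)$. Let $X=x$ be a centered vector with bounded entries and $\|x\|^2=n$. Let $\Sigma$ be the identity matrix except that $\Sigma_{34}=\Sigma_{43}=c_n\in(0,1/4]$, where $c_n^{-1}=O(n^d)$ and $0<d<1/2$. This law is faithful to the DAG whose only edge is $3\to4$. Conditions (C1)–(C6) hold with $b=1$.

**Proposition:** *In this model, if all four penalties equal $\lambda_n\ge2\sqrt{c_n}$, then*
$$\mathbf P(\hat G(\alpha)=G\text{ for some }\alpha)\to0 .$$

This has three consequences.

1. With $c_n=1/4$ and $\lambda_n=1$, the hypothesis $\lambda_{j,n}=o(n)$ holds and caPC is inconsistent. Here $p$, $B$ and $\Sigma$ are all fixed, so the example does not depend on the growth rates in our reconstruction of the conditions.
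2. Knight and Fu omit the factor $1/(2n)$ from the loss. In their normalization the hypothesis $o(n)$ means $\lambda_{j,n}\to0$. This reading also fails, by taking $c_n=n^{-d}/4$ and $\lambda_n=n^{-d/2}$.
3. In this model $q=\phi_n=1$ and $\Lambda_n^2=\lambda_n^2(1+c_n)/(1-c_n)$. Taking $\lambda_n=2\sqrt{c_n}$ gives $q\Lambda_n^2/\phi_n<7c_n$. So the Theorem becomes false if $1/18$ is replaced by $7$ in (T).

## 5 Discussion

Lasso shrinkage leaves part of each marker effect in the residuals. Two genes that share a marker can then acquire a spurious correlation of order $\lambda^2$. Condition (T) keeps this correlation below the weakest true signal. It is sharp up to a constant over the class of models considered, but we do not claim that it is necessary in each individual model.

The restriction disappears after a small change to the method. If $X$ is projected out of $\hat E$ before the second stage, the result is the least squares residual matrix. Case (a) of the Corollary then gives the conclusion for arbitrary penalties.

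Both the Theorem and the Proposition extend to responses scaled to unit sample variance, with a corresponding rescaling in (T). The details are in Section S6.

## Supplementary material: proofs

### S1 Proof of Lemma 1

The vector $\Pi_{\mathbf k}\hat Ev$ is $\hat Ev$ minus a linear combination of the columns of $\hat E_{\mathbf k}$. By (1), it differs from $Ev$ by an element of $\mathcal W_{\mathbf k}$. This gives the lower bound.

Let $H$ be the orthogonal projection onto $\mathcal X$. By (1), $(I-H)\hat E=(I-H)E$, so
$$\|\Pi_{\mathbf k}\hat Ev\|^2\le\|\hat Ev\|^2=\|(I-H)Ev\|^2+\|H\hat Ev\|^2\le\|Ev\|^2+\|H\hat Ev\|^2 .$$
Since $\hat Ev$ and the columns of $X$ are centered, $H\hat Ev$ is the projection of $\hat Ev$ onto the column space of $X$. By (2), each of the $q$ entries of $X^T\hat Ev$ is at most $n|v|_\lambda$ in absolute value. Hence
$$\|H\hat Ev\|^2\le\frac{\|X^T\hat Ev\|^2}{n\phi_n}\le\frac{nq}{\phi_n}|v|_\lambda^2 .\qquad\square$$

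### S2 Proof of Lemma 2

We first recall the standard chi-square bound. For $|\theta|\le1/4$,
$$\log\mathbb E\,e^{\theta(\chi^2_\nu-\nu)}=\nu\sum_{r\ge2}\frac{(2\theta)^r}{2r}\le\frac{\nu\theta^2}{1-2|\theta|}\le2\nu\theta^2 .$$
Markov's inequality with $\theta=\pm\delta/4$ gives, for $\nu\le n$ and $0<\delta\le1$,
$$\mathbf P(\chi^2_\nu>\nu+n\delta)\le e^{-n\delta^2/8},\qquad \mathbf P(\chi^2_\nu<\nu-n\delta)\le e^{-n\delta^2/8}. \tag{4}$$

Let $v$ be one of the four vectors
$$v_{i|\mathbf k},\qquad v_{j|\mathbf k},\qquad \tfrac12(v_{i|\mathbf k}+v_{j|\mathbf k}),\qquad \tfrac12(v_{i|\mathbf k}-v_{j|\mathbf k}).$$
With $\rho=\rho_{i,j|\mathbf k}$, the variance $s^2=v^T\Sigma v$ equals $1$, $1$, $(1+\rho)/2$ and $(1-\rho)/2$ respectively. In each case $s^2\le1$ and $|v|_\lambda\le\Lambda_n$, and $Ev\sim N(0,s^2I_n)$ is independent of $E_{\mathbf k}$.

Thus $\|Ev\|^2\sim s^2\chi^2_n$. Conditionally on $E_{\mathbf k}$, the subspace $\mathcal W_{\mathbf k}$ is fixed and has dimension at most $m+q+1\le n\delta$. So $\operatorname{dist}(Ev,\mathcal W_{\mathbf k})^2\sim s^2\chi^2_\nu$ with $n-n\delta\le\nu\le n$. By Lemma 1 and (4), outside an event of probability at most $2e^{-n\delta^2/8}$,
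$$s^2(1-2\delta)\le\frac1n\|\Pi_{\mathbf k}\hat Ev\|^2\le s^2(1+\delta)+\delta .$$
Since $s^2\le1$, this implies
$$\Big|\frac1n\|\Pi_{\mathbf k}\hat Ev\|^2-s^2\Big|\le2\delta. \tag{5}$$

With probability at least $1-8e^{-n\delta^2/8}$, (5) holds for all four vectors. On this event put $r_h=n^{-1/2}\Pi_{\mathbf k}\hat Ev_{h|\mathbf k}$ for $h=i,j$. Because $\Pi_{\mathbf k}$ annihilates $\hat E_{\mathbf k}$, the vector $r_h$ is a positive multiple of $\Pi_{\mathbf k}\hat E_h$.

The first two cases of (5) show that $r_i$ and $r_j$ are nonzero and that $|\,\|r_i\|\|r_j\|-1|\le2\delta$. The last two, with the identity
$$\langle r_i,r_j\rangle=\|\tfrac12(r_i+r_j)\|^2-\|\tfrac12(r_i-r_j)\|^2,$$
show that $|\langle r_i,r_j\rangle-\rho|\le4\delta$. Finally, $\hat\rho=\hat\rho_{i,j|\mathbf k}$ satisfies $\langle r_i,r_j\rangle=\hat\rho\,\|r_i\|\|r_j\|$ and $|\hat\rho|\le1$. Therefore
$$|\hat\rho-\rho|\le|\hat\rho|\,\big|1-\|r_i\|\|r_j\|\big|+|\langle r_i,r_j\rangle-\rho|\le6\delta .\qquad\square$$

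### S3 Proof of the Theorem

Take $\delta=c_n/18$. Since $d<b$, we have $m+q+1\le n\delta$ for large $n$, and (T) supplies the remaining hypothesis of Lemma 2. There are at most $p^{m+2}$ triples $(i,j,\mathbf k)$ with $|\mathbf k|\le m$. Outside an event whose probability is at most the right side of (3), all of them satisfy
$$|\hat\rho_{i,j|\mathbf k}-\rho_{i,j|\mathbf k}|\le c_n/3 .$$

Suppose these inequalities hold. The critical value of the test is $\sqrt n\,c_n/2$.

- If $\rho_{i,j|\mathbf k}=0$, then $|\hat\rho_{i,j|\mathbf k}|\le c_n/3$. Since $\operatorname{artanh}t\le9t/8$ on $[0,1/3]$, we get $T_{i,j|\mathbf k}\le3\sqrt n\,c_n/8$, and the test accepts.
- If $\rho_{i,j|\mathbf k}\ne0$, then $|\hat\rho_{i,j|\mathbf k}|\ge2c_n/3$. Since $\operatorname{artanh}t\ge t$ and $\sqrt{n-m-3}>3\sqrt n/4$ for large $n$, we get $T_{i,j|\mathbf k}>\sqrt n\,c_n/2$, and the test rejects.

By faithfulness, every test with $|\mathbf k|\le m$ agrees with d-separation. The sample run therefore coincides step by step with the oracle run, which uses no other tests and returns $G$. This proves (3).

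By (C4)–(C6), $\log(8p^{m+2})=O(n^{1-b}\log n)=o(n^{1-2d})$, while $nc_n^2$ is at least a positive constant times $n^{1-2d}$. The stated rate follows. $\square$

### S4 Proof of the Corollary

By (C1), it suffices to show that $\Lambda_n^2=o(c_n)$. Case (a) is immediate. For the other cases let $v=v_{i|\mathbf k}$ with $|\mathbf k|\le m$. This vector is supported on $\mathbf k\cup\{i\}$, satisfies $v^T\Sigma v=1$, and has $|v|_\lambda\le\bar\lambda_n\|v\|_1$.

(b) Conditioning on one more variable multiplies a conditional variance by one minus a squared partial correlation, hence by at least $1-M^2$. For $h\in\mathbf k\cup\{i\}$, it follows that
$$1=\operatorname{Var}(v^T\epsilon)\ge v_h^2\operatorname{Var}\big(\epsilon_h\mid\epsilon_{(\mathbf k\cup\{i\})\setminus\{h\}}\big)\ge v_h^2(1-M^2)^m\Sigma_{hh}.$$
So $\|v\|_1$ is uniformly bounded, and $\Lambda_n=O(\bar\lambda_n)=o(\sqrt{c_n})$.

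(c) Here $\|v\|_1^2\le(m+1)\|v\|^2\le(m+1)/\tau_n$. So $\Lambda_n^2=O(n^{-b/2}\log n)$, which is $o(c_n)$ because $d<b/2$. $\square$

### S5 Proof of the Proposition

With one covariate, the lasso soft-thresholds $z_j=x^T\tilde Y_j/n=B_j+O_p(n^{-1/2})$. Hence $u_j=x^T\hat E_j/n$ is $z_j$ clipped to $[-\lambda_n,\lambda_n]$. Clipping is 1-Lipschitz, so
$$u=u^*+O_p(n^{-1/2}),\qquad u^*=(t,t,0,0)^T,\qquad t=\min(\lambda_n,1)\ge2\sqrt{c_n}.$$
By (1), $\hat E=(I-H)E+xu^T$, where $H$ has rank two and $(I-H)x=0$. Therefore
$$\frac1n\hat E^T\hat E=\frac1nE^T(I-H)E+uu^T=\Sigma+u^*u^{*T}+O_p(n^{-1/2}).$$

The matrix $\Sigma+u^*u^{*T}$ is block diagonal, with blocks $\{1,2\}$ and $\{3,4\}$ and eigenvalues in $[3/4,3]$. Partial correlations are smooth functions of a positive definite matrix, so they are Lipschitz on the compact convex set of symmetric matrices with eigenvalues in $[1/2,4]$. Hence, for every $\mathbf k\subseteq\{3,4\}$,
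$$\hat\rho_{1,2|\mathbf k}=\frac{t^2}{1+t^2}+O_p(n^{-1/2}),\qquad \hat\rho_{3,4|\emptyset}=c_n+O_p(n^{-1/2}).$$

Now $t^2/(1+t^2)\ge2c_n$ and $\sqrt n\,c_n\to\infty$. With probability tending to one, all four values $\hat\rho_{1,2|\mathbf k}$ are at least $1.8c_n$, and $|\hat\rho_{3,4|\emptyset}|\le1.2c_n$. By convexity, $\operatorname{artanh}(1.8c_n)\ge1.5\operatorname{artanh}(1.2c_n)$. Also $1.5\sqrt{n-5}>\sqrt{n-3}$ for $n\ge7$. On this event, therefore,
$$\min_{\mathbf k\subseteq\{3,4\}}T_{1,2|\mathbf k}>T_{3,4|\emptyset}.$$
Any level $\alpha$ that keeps the true edge $3-4$ must reject its marginal test. It then rejects every test for the pair $1,2$ and keeps the false edge $1-2$. So $\hat G(\alpha)\ne G$ for every $\alpha$. $\square$

### S6 Standardized responses

Let $\hat s_j=\|\tilde Y_j\|/\sqrt n$. Fitting $\tilde Y_j/\hat s_j$ with penalty $\lambda_{j,n}$ gives the same partial correlations as fitting $\tilde Y_j$ with penalty $\hat s_j\lambda_{j,n}$. By (4) with $\delta=1$, outside an event of probability at most $pe^{-n/8}$,
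$$\hat s_j\le\bar s_j:=\|XB_j\|/\sqrt n+\sqrt{2\Sigma_{jj}}\quad\text{for all }j .$$
Lemma 1 is deterministic and needs only upper bounds on the penalties. The Theorem thus holds with $\bar s_j\lambda_{j,n}$ in place of $\lambda_{j,n}$ in (T), and with $pe^{-n/8}$ added to (3). The rate is unchanged.

In the Proposition, $\hat s_1$ and $\hat s_2$ equal $\sqrt2+O_p(n^{-1/2})$. The same proof applies with $t=\min(\sqrt2\,\lambda_n,1)$.

## References

Arriaga,R.I. and Vempala,S. (2006) An algorithmic theory of learning: robust concepts and random projection. *Mach. Learn.*, **63**, 161–182.

Cai,T. *et al.* (2013) Covariate-adjusted precision matrix estimation with an application in genetical genomics. *Biometrika*, **100**, 139–156.

Chen,M. *et al.* (2016) Asymptotically normal and efficient estimation of covariate-adjusted Gaussian graphical model. *J. Am. Stat. Assoc.*, **111**, 394–406.

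Fisher,R.A. (1924) The distribution of the partial correlation coefficient. *Metron*, **3**, 329–332.

Gao,B. and Cui,Y. (2015) Learning directed acyclic graphical structures with genetical genomics data. *Bioinformatics*, **31**, 3953–3960.

Harris,N. and Drton,M. (2012) PC algorithm for Gaussian copula graphical models. arXiv:1207.0242.

Hotelling,H. (1953) New light on the correlation coefficient and its transforms. *J. R. Stat. Soc. B*, **15**, 193–232.

Kalisch,M. and Bühlmann,P. (2007) Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *J. Mach. Learn. Res.*, **8**, 613–636.

Kelner,J. *et al.* (2019) Learning some popular Gaussian graphical models without condition number bounds. arXiv:1905.01282.

Knight,K. and Fu,W. (2000) Asymptotics for Lasso-type estimators. *Ann. Stat.*, **28**, 1356–1378.

Meek,C. (1995) Causal inference and causal explanation with background knowledge. In: *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, pp. 403–410.

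Shah,R.D. and Peters,J. (2020) The hardness of conditional independence testing and the generalised covariance measure. *Ann. Stat.*, **48**, 1514–1538.

Spirtes,P. *et al.* (2000) *Causation, Prediction, and Search*, 2nd edn. MIT Press.

Wang,Y. *et al.* (2024) Optimal estimation of Gaussian (poly)trees. arXiv:2402.06380.

Yin,J. and Li,H. (2011) A sparse conditional Gaussian graphical model for analysis of genetical genomics data. *Ann. Appl. Stat.*, **5**, 2630–2650.
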